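\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Exp{\mathbb{E}}
\newcommand\ind{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\Hc{\mathcal{H}}
\newcommand\Sc{\mathcal{S}}
\newcommand\weak{\rightsquigarrow}
\newcommand\dd{\,\mathrm{d}}
\newcommand{\kn}[1]{\|#1\|_{\mathcal K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Necessary and sufficient conditions for the asymptotic normality of multivariate rank statistics}
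\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate rank statistics are averages of a score function over the vectors of normalized ranks. They include rank correlations, pseudo-likelihood scores and the common estimators for extreme-value copulas. The available central limit theorems give sufficient conditions on the score function, often combined with smoothness of the copula. We determine the score functions for which the statistic is asymptotically normal under every absolutely continuous copula, in any dimension and without assuming boundedness. The criterion is that the squared score and its suitably weighted first derivatives are dominated by sums of integrable functions of one variable. For differentiable scores, it characterizes asymptotic normality under all copulas. The proof rests on a multivariate version of H\'ajek's variance inequality, which is sharp for every score function up to a factor depending only on the dimension. We also obtain a central limit theorem for time series that requires no smoothness of the copula, and apply it to rank autocorrelations and to estimators of the Pickands dependence function.
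\end{abstract}

\section{Introduction}

Much of rank-based inference on dependence reduces to the study of averages
\begin{equation}\label{eq:T}
T_n(J)=\frac1n\sum_{i=1}^n J\Big(\frac{R_{i1}}{n+1},\dots,\frac{R_{id}}{n+1}\Big),
\end{equation}
where $R_{ij}$ is the rank of the $i$th observation in the $j$th coordinate and $J$ is a score function on $(0,1)^d$. Rank correlations are of this form, and so is the estimating function of the pseudo-maximum likelihood estimator \citep{GGR95}. In many examples $J$ is unbounded.

The limit distribution is easy to guess. For an i.i.d.\ sample with copula $C$, a formal Taylor expansion suggests that $T_n(J)$ fluctuates like a sample mean of the function
\begin{equation}\label{eq:psi}
\psi_{J,C}(\bm x)=J(\bm x)-\int J\dd C+\sum_{j=1}^d\int\{\ind(x_j\le u_j)-u_j\}\,\dot J_j(\bm u)\dd C(\bm u),
\end{equation}
where $\dot J_j$ is the $j$th partial derivative. The difficulty is to decide when the guess is right. Since $J$ is chosen by the statistician while $C$ is unknown, the most useful conditions are those on $J$ alone.

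For linear rank statistics of univariate observations, the standard answer is due to \citet{Haj68}. He replaced the growth conditions of \citet{CS58} by the requirement that the score be absolutely continuous and a difference of two monotone, square integrable functions. His main tool was a variance inequality that holds for every sample size and all underlying distributions. \citet{Hoe73} added a condition under which the expectation can be replaced by the natural centering constant.

For the statistics \eqref{eq:T} with $d\ge2$, two routes have been followed. The first expands $J$ directly and needs continuous derivatives with polynomial growth bounds. See \citet{Bhu64}, \citet{RSZ72}, \citet{RZ78}, \citet{GGR95} and \citet{VW07}, as well as \citet{CF06} for time series; \citet{Ruy74} admits jumps at the price of conditions on the distribution. The second route integrates by parts against the empirical copula process. It needs bounded variation in the sense of Hardy and Krause together with a smooth copula \citep{Rus76,FRW04,RWZ17}. \citet{BBV17} proved that this process converges in weighted metrics, and thereby extended the second route to unbounded bivariate scores and dependent observations, for copulas satisfying the second-order condition of \citet{Seg12}. All these conditions are sufficient ones. We are not aware of a characterization, or of a counterpart of H\'ajek's theorem for \eqref{eq:T}.

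This paper provides both. Say that $f$ has an \emph{additive majorant} if
\[
|f(\bm u)|\le a(u_1)+\dots+a(u_d)\quad\text{almost everywhere}
\]
for some integrable function $a$. Our main result states that $T_n(J)$ is asymptotically normal under every absolutely continuous copula if and only if, after removal of its additive part, $J$ is weakly differentiable and
\[
J(\bm u)^2\qquad\text{and}\qquad h(u_j)\,\partial_jJ(\bm u)
\]
have additive majorants, for all $j$ and all weight functions $h$ in the Cameron--Martin space of the Brownian bridge. This is the same as asking that the terms of \eqref{eq:psi}, with absolute values inside the integrals, be square integrable for each of these copulas. No mixed derivatives and no continuity of the gradient are needed.

Additive majorants appear for the following reason. Moving one observation shifts the other ranks by at most one. The resulting change of $T_n(J)$ is essentially an integral of the gradient of $J$ with respect to the empirical copula, about which little is known except that its margins are uniform. One is thus led to maximize such integrals over all copulas. This is an optimal transport problem, and its dual asks for an additive majorant. The corresponding norm was studied by \citet{Kel84} and by \citet{VZP14}. We show that it gives a variance inequality which cannot be improved, and that it also decides whether the fluctuations of $T_n(J)$ are always of order $n^{-1/2}$.

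The criterion covers all Lipschitz scores and scores of critical growth. It reduces to H\'ajek's condition in a special case, but it also shows that a product of two harmless univariate scores can fail to have root-$n$ fluctuations. With a power weight in place of $h$, it remains sufficient for strongly mixing time series.

Section~\ref{sec:main} contains the main results. Examples and the extension to time series are given in Section~\ref{sec:app}. The proofs are in Section~\ref{sec:proofs}, and the analytic lemmas they rely on are collected in Section~\ref{sec:aux}.

\section{Asymptotic normality and a variance inequality}\label{sec:main}

Let $d\ge2$ and let $\bm X_1,\bm X_2,\dots$ be i.i.d.\ random vectors in $\R^d$ with continuous marginal distribution functions $F_1,\dots,F_d$ and copula $C$. Put $U_{ij}=F_j(X_{ij})$, so that $\bm U_i\sim C$. Let $\bm R_i=(R_{i1},\dots,R_{id})$ and $\hat{\bm U}_i=\bm R_i/(n+1)$. Integrals without a specified measure, $L^p$-norms and the words ``almost everywhere'' refer to Lebesgue measure. Normal distributions may be degenerate. We write
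\[
g(u)=\min(u,1-u),\qquad g_*(\bm u)=\min_{j} g(u_j).
\]

A \emph{score function} is a continuous function $J:(0,1)^d\to\R$ such that
\begin{equation}\label{eq:growth}
|J(\bm u)|\le \mathrm{const}\times\prod_{j=1}^d g(u_j)^{-\gamma}\quad\text{for some }\gamma\in(0,1).
\end{equation}
This bound only ensures that $J$ is integrable and that its Riemann sums converge. For an integrable function $f$, let $f_{[j]}(u_j)$ be its $j$th margin, obtained by integrating out the other coordinates, and put
\[
f^\circ(\bm u)=f(\bm u)-\sum_{j=1}^d f_{[j]}(u_j)+(d-1)\int f .
\]
All margins of $f^\circ$ vanish. If $J$ is a score function, then so is $J^\circ$, and $T_n(J)-T_n(J^\circ)$ is almost surely constant. Necessary conditions can therefore only concern $J^\circ$.

Let $\Hc$ be the set of absolutely continuous functions $h\ge0$ on $[0,1]$ with $h(0)=h(1)=0$ and $\|h'\|_2\le1$. It contains $g$, and each of its elements satisfies $h\le g^{1/2}$. We write $\partial_jJ$ for the distributional partial derivative and $\dot J_j$ for the classical one.

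\begin{condition}\label{cond:main}
The derivatives $\partial_1J,\dots,\partial_dJ$ are locally integrable functions. The function $J^2$ has an additive majorant, and so has $h(u_j)\partial_jJ(\bm u)$ for each $j$ and each $h\in\Hc$.
\end{condition}

The majorant may depend on $h$. To relate the condition to \eqref{eq:psi}, define for non-negative $b\in L^2(0,1)$
\begin{equation}\label{eq:Hb}
H_b(u)=\int_0^1 b(x)\,|\ind(x\le u)-u|\dd x=(1-u)\int_0^ub+u\int_u^1b .
\end{equation}
Differentiation shows that $H_b\in2\|b\|_2\,\Hc$, and $h\le H_{|h'|}$ for $h\in\Hc$. By Lemma~\ref{lem:dual}, a function has an additive majorant if and only if it is integrable with respect to every absolutely continuous copula. Hence the second sentence of Condition~\ref{cond:main} says that, for each such copula, $J$ and the functions $\bm x\mapsto\int|\ind(x_j\le u_j)-u_j|\,|\partial_jJ|\dd C$ belong to $L^2(C)$.

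\begin{theorem}[Characterization of asymptotic normality]\label{thm:main}
For a score function $J$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every absolutely continuous copula there are constants $m_n$ such that $\sqrt n\{T_n(J)-m_n\}$ converges in distribution.
\item[(b)] For every absolutely continuous copula, $\sqrt n\{T_n(J)-\Exp T_n(J)\}$ converges to a centered normal distribution.
\item[(c)] $J^\circ$ satisfies Condition~\ref{cond:main}.
\end{enumerate}
If $J$ is differentiable on $(0,1)^d$, the words ``absolutely continuous'' may be deleted from (a) and (b).
\end{theorem}

The next theorem identifies the limit and treats singular copulas. It does not require computing $J^\circ$.

\begin{theorem}[Linearization]\label{thm:lin}
Let $J$ be continuous and satisfy Condition~\ref{cond:main}. Let $C$ be a copula such that $J$ is differentiable $C$-almost everywhere; this holds automatically if $C$ is absolutely continuous. Then $\psi_{J,C}\in L^2(C)$ and
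\begin{equation}\label{eq:lin}
\sqrt n\{T_n(J)-\Exp T_n(J)\}=\frac1{\sqrt n}\sum_{i=1}^n\psi_{J,C}(\bm U_i)+o_P(1).
\end{equation}
If, in addition, $g(u_j)^{1/2}\partial_jJ(\bm u)$ has an additive majorant for each $j$, then $\Exp T_n(J)$ may be replaced by $\int J\dd C$.
\end{theorem}

The two assertions are the multivariate counterparts of the theorems of \citet{Haj68} and \citet{Hoe73}, respectively.

The variance inequality involves a norm which also makes sense when the derivatives of $J$ are measures. Let $\Sc$ be the set of continuous functions $c\ge0$ with compact support in $(0,1)^d$ whose margins are all bounded by $1$. For a signed Radon measure $\nu$ on $(0,1)^d$, and in particular for a locally integrable function, put
\[
\kn{\nu}=\sup_{c\in\Sc}\int c\dd|\nu| .
\]
Define
\begin{equation}\label{eq:N}
N(J)=\kn{J^2}^{1/2}+\sum_{j=1}^d\sup_{h\in\Hc}\kn{h(u_j)\,\partial_jJ},
\end{equation}
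with $N(J)=\infty$ if some $\partial_jJ$ is not a Radon measure. Condition~\ref{cond:main} holds if and only if $N(J)<\infty$ and the measures $\partial_jJ$ are absolutely continuous. This follows from Lemma~\ref{lem:dual} and the fact that $\kn{h_k\partial_jJ}\ge4^k$ for all $k\ge1$ would give $\kn{h\partial_jJ}=\infty$ for $h=\sum_k2^{-k}h_k\in\Hc$.

\begin{theorem}[Variance inequality and its converse]\label{thm:var}
There is a constant $K_d$, depending only on $d$, such that the following holds.
\begin{enumerate}
\item[(i)] For every continuous $J$, every $n$ and every copula,
\[
n\Var T_n(J)\le K_d\,N(J)^2 .
\]
This remains true for independent observations with continuous margins that are not identically distributed.
\item[(ii)] For every score function $J$,
\[
K_d^{-1}N(J^\circ)^2\le\sup_C\sup_n\,n\Var T_n(J)\le K_d\,N(J^\circ)^2 .
\]
\item[(iii)] If $J$ is a score function with $N(J^\circ)=\infty$, there is an absolutely continuous copula under which $\sqrt n\{T_n(J)-m_n\}$ is not tight for any constants $m_n$. The densities of such copulas form a residual subset of the set of all copula densities in the $L^1$-metric.
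\end{enumerate}
\end{theorem}

\begin{remark}
(i) The bound \eqref{eq:growth} excludes no continuous function with $N(J)<\infty$. Lemma~\ref{lem:osc}(i), applied to the cube $(\delta,1-\delta)^d$, shows that such a function is $O(g_*^{-1/2})$.

\smallskip\noindent
(ii) The necessity statements concern validity for all absolutely continuous copulas. For one given copula, more scores may be admissible.

\smallskip\noindent
(iii) For singular copulas, \eqref{eq:lin} needs some assumption like differentiability. If $J(u,v)=|u-v|$ and $C$ charges the diagonal, the observations on the diagonal contribute the terms $|\hat U_{i1}-\hat U_{i2}|$, which are not linear in the marginal empirical processes. We do not claim that differentiability $C$-almost everywhere is the weakest such assumption.
\end{remark}

\section{Applications}\label{sec:app}

We first spell out the criterion for some classes of scores and compare it with earlier conditions. We then turn to dependent observations.

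\subsection{Classes of score functions}

\begin{example}[Critical growth]\label{ex:growth}
Suppose that $J$ is continuous and weakly differentiable, with
\begin{equation}\label{eq:L2}
|J(\bm u)|+\sum_{j=1}^d g(u_j)|\partial_jJ(\bm u)|\le\sum_{l=1}^d b(u_l)\quad\text{for some }b\in L^2(0,1).
\end{equation}
By Hardy's inequality, $h/g\in L^2$ for $h\in\Hc$. The inequality $2xy\le x^2+y^2$ then gives Condition~\ref{cond:main}. Growth conditions of the type used by \citet{RSZ72} and \citet{GGR95} correspond to $b=\mathrm{const}\times g^{-\beta}$ with $\beta<1/2$, and include continuity of the gradient. Every Lipschitz function satisfies \eqref{eq:L2}, although it need not have bounded Hardy--Krause variation.
\end{example}

\begin{example}[Product scores]\label{ex:prod}
Let $J(u,v)=J_1(u)J_2(v)$ be a non-zero score function with $\int J_1=\int J_2=0$, so that $J=J^\circ$. Write $f^*$ for the decreasing rearrangement of $|f|$. Then $\kn{f_1(u)f_2(v)}=\int_0^1f_1^*f_2^*$. The upper bound is the Hardy--Littlewood inequality. For simple functions it is attained by coupling the values comonotonically and choosing the points independently within the level sets, and the general case follows by monotone convergence.

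Thus $T_n(J)$ is asymptotically normal under every absolutely continuous copula if and only if $J_1$ and $J_2$ are locally absolutely continuous and
\[
\int_0^1\big\{(J_1^*J_2^*)^2+(hJ_1')^*J_2^*+J_1^*(hJ_2')^*\big\}<\infty\qquad\text{for all }h\in\Hc .
\]
For $J_2(v)=v-1/2$, this says that $u\mapsto\int_{1/2}^u|J_1'|$ is square integrable, which is H\'ajek's condition.

In general, the roughness of one factor interacts with the size of the other. Take
\[
J_1(u)=\mathrm{sign}(u-\tfrac12)\,|u-\tfrac12|^{\alpha},\qquad J_2(v)=v^{-\beta}-\frac1{1-\beta},
\]
with $0<\alpha\le1$ and $0<\beta<1/2$. The criterion holds if and only if $\int_0^1s^{\alpha-1-\beta}\dd s<\infty$, that is, $\alpha>\beta$. For $\alpha\le\beta$, Theorem~\ref{thm:var}(iii) applies, even though both factors are monotone and absolutely continuous and the first is bounded. These scores meet all requirements on $J$ in Theorem~3.3 of \citet{BBV17}. The smoothness assumption on the copula in that theorem can therefore not be replaced by absolute continuity.
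\end{example}

\begin{example}[Interior singularities]
Let $0<\alpha<1$ and $\bm u_0\in(0,1)^d$. The score $\|\bm u-\bm u_0\|^\alpha$ satisfies Condition~\ref{cond:main}, because its gradient is bounded by $|u_1-u_{01}|^{\alpha-1}$. The score $|u-v|^\alpha$ has the same H\"older exponent and an integrable gradient. Yet $N(J^\circ)=\infty$, as one sees from densities concentrated near the diagonal.
\end{example}

\subsection{Rank statistics of time series}

Now let $(\bm X_i)_{i\in\mathbb Z}$ be strictly stationary with continuous margins, and let $C$ be the copula of $\bm X_0$. As ties may occur, we define $R_{ij}=\sum_{k=1}^n\ind(X_{kj}\le X_{ij})$. We use the mixing assumption of \citet{BBV17}.

\begin{theorem}\label{thm:ts}
Suppose that the strong mixing coefficients of $(\bm X_i)$ decay geometrically. Let $J$ be continuous and weakly differentiable, and suppose that $g(u_j)^\omega\partial_jJ(\bm u)$ has an additive majorant for some $\omega\in(0,1/2)$ and all $j$. If $J$ is differentiable $C$-almost everywhere, and in particular if $C$ is absolutely continuous, then
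\[
\sqrt n\Big\{T_n(J)-\int J\dd C\Big\}=\frac1{\sqrt n}\sum_{i=1}^n\psi_{J,C}(\bm U_i)+o_P(1)\weak\mathcal N(0,\sigma^2),
\]
where $\sigma^2=\sum_{k\in\mathbb Z}\Cov\{\psi_{J,C}(\bm U_0),\psi_{J,C}(\bm U_k)\}$.
\end{theorem}

This result holds in every dimension and needs no derivatives of $C$. It does not contain Theorem~3.3 of \citet{BBV17}, which uses smoothness of $C$ to admit rougher scores, such as those in Example~\ref{ex:prod}.

\begin{example}[Rank autocorrelations and pseudo-likelihood]
The condition on $J$ holds if $|\partial_jJ(\bm u)|\le\mathrm{const}\times g(u_j)^{-1}g_*(\bm u)^{-\beta}$ for some $\beta\in[0,1/2)$: take $\omega\in(\beta,1/2)$ and $a=\mathrm{const}\times g^{\omega-\beta-1}$. This covers the van der Waerden and Wilcoxon autocorrelations and the score of the $d$-variate Gaussian copula model. These scores are smooth, so the copula is arbitrary. For $\bm X_i=(Y_i,Y_{i-k})$ one usually ranks within the whole series. This changes $\hat{\bm U}_i$ by $O(1/n)$ and keeps $1/g_*(\hat{\bm U}_i)=O(n)$, so the proof applies without change.
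\end{example}

\begin{example}[Pickands dependence function]
For positive weights $w_1,\dots,w_d$ summing to one, let $J_{\bm w}(\bm u)=\min_j(-\log u_j)/w_j$. The rank-based Pickands and CFG estimators at $\bm w$ are smooth functions of $T_n(J_{\bm w})$ and $T_n(\log J_{\bm w})$ \citep{GS09,GuS12}. Both scores satisfy $|\partial_jJ|\le\mathrm{const}/g(u_j)$, and they are differentiable wherever the minimum is attained only once. Hence both estimators are asymptotically normal at $\bm w$ whenever this happens $C$-almost surely, for instance under every absolutely continuous extreme-value copula. The results in the two papers just cited and in \citet{BBV17} are uniform in $\bm w$, but assume bounds on second derivatives.
\end{example}

\section{Proofs}\label{sec:proofs}

The letter $K$ denotes constants which do not depend on $n$ and may change from line to line. The lemmas of Section~\ref{sec:aux} do not depend on the present section.

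For $\bm r\in\{1,\dots,n\}^d$, let $B_{\bm r}=\prod_jI_{r_j}$ with $I_q=((q-1)/n,q/n)$. Let $\bar J(\bm r)$ be the average of $J$ over $B_{\bm r}$, and put
\[
\bar T_n(J)=\frac1n\sum_{i=1}^n\bar J(\bm R_i).
\]
Lemma~\ref{lem:scores} allows us to pass between $T_n$ and $\bar T_n$. If $N(J)<\infty$, Lemma~\ref{lem:parts} applied to the hat function $\Lambda_q(u)=(1-|nu-q|)_+$ gives, for $r_j<n$ and with $\bm e_j$ the $j$th unit vector,
\begin{equation}\label{eq:step}
|\bar J(\bm r+\bm e_j)-\bar J(\bm r)|\le n^{d-1}\int\Lambda_{r_j}(u_j)\prod_{l\ne j}\ind(u_l\in I_{r_l})\dd|\partial_jJ|(\bm u).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:var}(i)}

Assume $N(J)<\infty$. By Lemma~\ref{lem:scores}, it suffices to bound the variance of $S=n\bar T_n(J)$. Almost surely there are no ties, and then $n^{d-1}\sum_k\ind_{B_{\bm R_k}}$ is a copula density. Jensen's inequality and Lemma~\ref{lem:dual} give
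\begin{equation}\label{eq:own}
\sum_{k=1}^n\bar J(\bm R_k)^2\le n\kn{J^2}.
\end{equation}
This settles the case $n\le2$, so let $n\ge3$ and $m=\lceil n/2\rceil$.

Move the $k$th observation to rank $m$ in every coordinate, keeping the order of the others, and denote the new rank vectors by $\bm R_i^{(k)}$. The sum $S_k=\sum_{i\ne k}\bar J(\bm R_i^{(k)})$ is a function of $(\bm X_i)_{i\ne k}$. For any such functions, the Efron--Stein inequality \citep[Theorem~3.1]{BLM13} states that
\begin{equation}\label{eq:ES}
\Var S\le\Exp\sum_{k=1}^n(S-S_k)^2 .
\end{equation}
We bound the sum for each configuration of ranks.

For $i\ne k$, the ranks $R_{ij}$ and $R_{ij}^{(k)}$ differ by at most one. If they differ, both lie between $R_{kj}$ and $m$. Let $\tilde B_i$ be the open cube with the same center as $B_{\bm R_i}$ and three times its side length. Put
\[
c=3^{-d}n^{d-1}\sum_{i=1}^n\ind_{\tilde B_i},\qquad \Lambda^{(p)}=\sum_{q=p\wedge m}^{(p\vee m)-1}\Lambda_q .
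\]
The function $c$ is lower semicontinuous and its margins are at most $1$. Hence it is an increasing limit of elements of $\Sc$ on $(0,1)^d$. Note that $c$ does not depend on $k$. Passing from $\bm R_i$ to $\bm R_i^{(k)}$ one coordinate at a time, we stay within $\tilde B_i$, and \eqref{eq:step} yields
\begin{equation}\label{eq:infl}
|S-S_k|\le|\bar J(\bm R_k)|+3^d\sum_{j=1}^dw_j(R_{kj}),\qquad w_j(p)=\int\Lambda^{(p)}(u_j)\,c\dd|\partial_jJ| .
\end{equation}

Let $\beta_1,\dots,\beta_n\ge0$ satisfy $\sum_p\beta_p^2=1$, and let $b=n\beta_p$ on $I_p$, so that $\|b\|_2=\sqrt n$. For $p<m$, the function $\Lambda^{(p)}(u)$ is at most $n|I_p\cap(0,u)|$ and vanishes for $u>2/3$. For $p>m$, it is at most $n|I_p\cap(u,1)|$ and vanishes for $u<1/4$. Hence $\sum_p\beta_p\Lambda^{(p)}\le4H_b$ by \eqref{eq:Hb}, and $4H_b\in8\sqrt n\,\Hc$. Taking the supremum over $\beta$ gives
\[
\Big\{\sum_{p=1}^nw_j(p)^2\Big\}^{1/2}\le8\sqrt n\sup_{h\in\Hc}\kn{h(u_j)\partial_jJ}.
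\]
As $k$ runs through $1,\dots,n$, so does $R_{kj}$. By \eqref{eq:own}, \eqref{eq:infl} and Minkowski's inequality, the sum in \eqref{eq:ES} is at most $(8\cdot3^d)^2\,nN(J)^2$. \qed

\subsection{Proof of Theorem~\ref{thm:ts}}

Let $\alpha_{nj}(u)=n^{-1/2}\sum_{i=1}^n\{\ind(U_{ij}\le u)-u\}$. Under geometric strong mixing, $\alpha_{nj}$ converges weakly in $\ell^\infty([0,1])$ to a process with continuous paths, and
\begin{equation}\label{eq:SY}
\sup_{0<u<1}|\alpha_{nj}(u)|/g(u)^{\omega'}=O_P(1)\qquad\text{for every }\omega'\in(0,1/2).
\end{equation}
See \citet{Rio00}, \citet{SY96} and Proposition~4.4 of \citet{BBV17}. Consequently $Z_{nj}=\alpha_{nj}/g^\omega$ converges weakly in $\ell^\infty((0,1))$ to a tight limit with continuous paths. Almost surely, and uniformly in $i$,
\begin{equation}\label{eq:pseudo}
\sqrt n(\hat U_{ij}-U_{ij})=\alpha_{nj}(U_{ij})+O(n^{-1/2}).
\end{equation}
Lemma~\ref{lem:osc}(ii) gives $|J|\le Kg_*^{-\omega}$. By Lemma~\ref{lem:trace}, $J$ is differentiable almost everywhere, and $f_j(\bm u)=g(u_j)^\omega\dot J_j(\bm u)$ belongs to $L^1(C)$.

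Choose $\kappa\in(1/2+\omega,1)$, and then $\omega'\in(\omega,1/2)$ with $\kappa(1-\omega')<1/2$. Call $\bm u$ central if $g_*(\bm u)\ge n^{-\kappa}$.

\medskip\noindent
\textit{Non-central observations.} The variable $g_*(\bm U_i)$ has a density bounded by $2d$, and $|J(\hat{\bm U}_i)|\le Kn^\omega$. Therefore
\[
\frac1{\sqrt n}\,\Exp\sum_{i=1}^n\{|J(\hat{\bm U}_i)|+|J(\bm U_i)|\}\,\ind\{g_*(\bm U_i)<n^{-\kappa}\}\le Kn^{1/2-\kappa+\omega}\to0 .
\]

\noindent
\textit{Central observations.} Fix $M>0$, put $\eps_n=M/\sqrt n$, and let $Q_n(\bm u)$ be the set of $\bm v$ with $|v_j-u_j|\le\eps_ng(u_j)^{\omega'}$ for all $j$. For large $n$ and central $\bm u$, we have $\eps_ng(u_j)^{\omega'}\le g(u_j)/2$. By \eqref{eq:SY} and \eqref{eq:pseudo}, the event that $\hat{\bm U}_i\in Q_n(\bm U_i)$ for all central $\bm U_i$ has probability arbitrarily close to one if $M$ and $n$ are large. For central $\bm u$ define
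\[
\Delta_n(\bm u)=\sqrt n\sup_{\bm v\in Q_n(\bm u)}\Big|J(\bm v)-J(\bm u)-\sum_{j=1}^d\dot J_j(\bm u)(v_j-u_j)\Big|,
\]
and put $\Delta_n(\bm u)=0$ otherwise. Then $\Delta_n\to0$ at every point of differentiability. Lemma~\ref{lem:osc}(ii) with exponent $\omega'$ gives
\[
\Delta_n(\bm u)\le KM\sum_{l=1}^da_{\eps_n}(u_l)+M\sum_{j=1}^d|f_j(\bm u)| ,
\]
where the functions $a_{\eps_n}$ are uniformly integrable. As $C$ has uniform margins, it follows that $\int\Delta_n\dd C\to0$. By Markov's inequality,
\[
\frac1{\sqrt n}\sum_{i=1}^n\{J(\hat{\bm U}_i)-J(\bm U_i)\}=\sum_{j=1}^d\frac1n\sum_{i:\,\bm U_i\text{ central}}f_j(\bm U_i)\{Z_{nj}(U_{ij})+O(n^{\kappa\omega-1/2})\}+o_P(1).
\]
Since $f_j\in L^1(C)$, the $O$-term is negligible and the sum may be extended to all $i$.

\medskip\noindent
\textit{Conclusion.} By tightness, for each $\eta>0$ there are finitely many bounded continuous functions such that $Z_{nj}$ is within uniform distance $\eta$ of one of them, with probability at least $1-\eta$ for large $n$. Applying the ergodic theorem to each of them, we obtain
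\[
\frac1n\sum_{i=1}^nf_j(\bm U_i)Z_{nj}(U_{ij})=\int\dot J_j(\bm u)\,\alpha_{nj}(u_j)\dd C(\bm u)+o_P(1).
\]
This is the asserted expansion. Finally, $|\ind(x\le u)-u|\le\{g(u)/g(x)\}^\omega$, so $|\psi_{J,C}|\le Kg_*^{-\omega}$ and $\psi_{J,C}\in L^p(C)$ for some $p>2$. A centered stationary sequence with such a moment and geometric strong mixing satisfies the central limit theorem \citep{Ibr62}. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}

Differentiability almost everywhere is part of Lemma~\ref{lem:trace}. Let $F$ be continuous, satisfy Condition~\ref{cond:main} and be differentiable $C$-almost everywhere. By \eqref{eq:Hb} and the same lemma, for $b\ge0$,
\[
\int_0^1b(x)\int|\ind(x\le u_j)-u_j|\,|\dot F_j|\dd C\dd x\le2\|b\|_2\sup_{h\in\Hc}\kn{h(u_j)\partial_jF}.
\]
Hence $\psi_{F,C}$ has norm at most $2N(F)$ in $L^2(C)$, and it has mean zero. Put
\begin{align*}
Y_n(F)&=\sqrt n\{T_n(F)-\Exp T_n(F)\}-\frac1{\sqrt n}\sum_{i=1}^n\psi_{F,C}(\bm U_i),\\
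\beta_n(F)&=\sqrt n\Big\{\Exp T_n(F)-\int F\dd C\Big\}.
\end{align*}
Both are linear in $F$, and $\Exp Y_n(F)^2\le KN(F)^2$ by Theorem~\ref{thm:var}(i).

Let $\chi_\delta$ be the cutoff function of Lemma~\ref{lem:bdry}. Theorem~\ref{thm:ts} applies to $J\chi_\delta$ and gives $Y_n(J\chi_\delta)+\beta_n(J\chi_\delta)=o_P(1)$. The first term is centered and bounded in $L^2$, and the second is deterministic. Hence
\begin{equation}\label{eq:compact}
\beta_n(J\chi_\delta)\to0\qquad\text{and}\qquad Y_n(J\chi_\delta)=o_P(1).
\end{equation}
Since $N(J-J\chi_\delta)\to0$ as $\delta\to0$ by Lemma~\ref{lem:bdry}(ii), this proves \eqref{eq:lin}.

\medskip\noindent
\textit{Centering.} Let $F=J-J\chi_\delta$. Under the additional assumption, Lemmas~\ref{lem:bdry}(ii) and~\ref{lem:dual} provide a function $a$ such that $g(u_j)^{1/2}|\partial_jF|\le\sum_la(u_l)$ for all $j$, with $\|a\|_1\to0$ as $\delta\to0$. In view of \eqref{eq:compact}, it suffices to show that
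\begin{equation}\label{eq:bias}
\sqrt n\,\Exp|F(\hat{\bm U}_1)-F(\bm U_1)|\le K\|a\|_1,
\end{equation}
with $K$ depending only on $d$.

Let $Z$ be the smallest positive integer such that $|\hat U_{1j}-U_{1j}|\le Z\{g(U_{1j})/n\}^{1/2}$ for all $j$. Given $\bm U_1=\bm u$, the variable $R_{1j}-1$ is binomial with parameters $n-1$ and $u_j$. By Bernstein's inequality, $\Prob(Z\ge k\mid\bm U_1=\bm u)\le Ke^{-k/K}$ whenever $g_*(\bm u)\ge1/n$. Thus the event $A=\{4Z^2>ng_*(\bm U_1)\}$ has conditional probability at most $K\exp[-\{ng_*(\bm u)\}^{1/2}/K]$, for all $\bm u$.

As $F$ vanishes at the center of the cube, Lemma~\ref{lem:osc}(ii) gives $|F|\le K\|a\|_1g_*^{-1/2}$. The contribution of $A$ to the left-hand side of \eqref{eq:bias} is therefore at most
\[
K\|a\|_1\sqrt n\int_0^\infty(\sqrt n+s^{-1/2})\,e^{-\sqrt{ns}/K}\dd s\le K\|a\|_1 .
\]
On $A^c\cap\{Z=k\}$, the same lemma with $\eps=k/\sqrt n$ bounds $\sqrt n|F(\hat{\bm U}_1)-F(\bm U_1)|$ by $Kk\sum_la_\eps(U_{1l})$. The contribution of $A^c$ is thus at most $K\|a\|_1\sum_kke^{-k/K}$. \qed

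\subsection{Proof of Theorem~\ref{thm:var}(ii) and (iii)}

We may assume $J=J^\circ$, and we write $T_n=T_n(J)$. The upper bound in (ii) follows from (i). For the converse we use the principle that a functional which can be estimated at rate $n^{-1/2}$ is Lipschitz continuous in the Hellinger distance; compare \citet{DL91}.

Let $\mathcal D$ be the set of copula densities, which is complete in the $L^1$-metric. With $T_n'$ an independent copy of $T_n$, the sets
\[
\mathcal D_M=\{c\in\mathcal D:\ \Prob_c(\sqrt n|T_n-T_n'|>M)\le1/8\text{ for all }n\}
\]
are closed.

\begin{lemma}\label{lem:ball}
Let $0<\rho\le1/2$ and $\eta>0$. Suppose that $\mathcal D_M$ contains the open ball of radius $3\rho$ around a bounded density $c_0\in\mathcal D$ with $c_0\ge2\eta$. Then $N(J)\le KM$, where $K$ depends only on $d$, $\rho$ and $\eta$.
\end{lemma}

If the supremum in (ii) is at most $\sigma^2$, then $\mathcal D_{4\sigma}=\mathcal D$ by Chebyshev's inequality. The lemma with $c_0=1$ and $\rho=\eta=1/2$ gives the lower bound in (ii).

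The densities which are bounded and bounded away from zero are dense in $\mathcal D$: average over a fine grid and mix with the constant $1$. Hence, if $N(J)=\infty$, every $\mathcal D_M$ has empty interior. Each density under which $\sqrt n(T_n-m_n)$ is tight belongs to $\bigcup_{M\in\mathbb N}\mathcal D_M$, so (iii) follows from Baire's theorem. \qed

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
\textit{A law of large numbers.} Let $0=V_{j0}<V_{j1}<\dots<V_{jn}=1$ be formed from the order statistics of $U_{2j},\dots,U_{nj}$, and put $s_{jq}=n(V_{jq}-V_{j,q-1})$. These normalized uniform spacings satisfy $\Exp s_{jq}^k\le k!$. We have $\bm R_1=\bm r$ if and only if $\bm U_1$ lies in $A_{\bm r}=\prod_j(V_{j,r_j-1},V_{jr_j})$. For bounded $c\in\mathcal D$, H\"older's inequality gives
\begin{equation}\label{eq:rankprob}
\Prob_c(\bm R_1=\bm r)\le\|c\|_\infty\,n^{-d}\,\Exp\prod_js_{jr_j}\le d!\,\|c\|_\infty\,n^{-d}.
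\end{equation}
By \eqref{eq:growth} and dominated convergence, the step function with value $J\{\bm r/(n+1)\}$ on $B_{\bm r}$ converges to $J$ in $L^1$. Hence $\limsup_n\Exp|T_n(J)-T_n(f)|\le d!\|c\|_\infty\|J-f\|_1$ for $f$ continuous on $[0,1]^d$. For such $f$, the Glivenko--Cantelli theorem gives $T_n(f)\to\int fc$. Therefore $T_n\to\int Jc$ in probability for every bounded $c\in\mathcal D$.

\medskip\noindent
\textit{A Lipschitz bound.} For $c\in\mathcal D_M$, Fubini's theorem provides $m_n(c)$ with $\Prob_c\{\sqrt n|T_n-m_n(c)|>M\}\le1/8$. If $c$ is bounded, then $m_n(c)\to\int Jc$.

Let $\tilde c\in\mathcal D$ be bounded and put $c=(1-\rho)c_0+\rho\tilde c$. This density lies in the ball, and $c\ge\max(\eta,\rho\tilde c)$. Let $b$ be bounded with $\int b=0$, and put $\mathcal I=\int b^2/c$. For small $t\ge0$, the function $p_t=c+tb$ is a probability density with $p_t\ge c/2$. Suppose that its copula density $q_t$ is bounded and tends to $c$ in $L^1$ as $t\to0$. We claim that, for small $t$,
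\begin{equation}\label{eq:lip}
\Big|\int Jq_t-\int Jc\,\Big|\le4Mt\,\mathcal I^{1/2}.
\end{equation}
Indeed, $q_s\in\mathcal D_M$ for $0\le s\le t$, and the ranks have the same law under $p_s$ and $q_s$. Since $\int(\sqrt{p_s}-\sqrt{p_{s'}})^2\le(s-s')^2\mathcal I$, the total variation distance between the $n$-fold products is at most $|s-s'|(n\mathcal I)^{1/2}$. If this is at most $1/2$, the intervals $m_n(q_s)\pm M/\sqrt n$ and $m_n(q_{s'})\pm M/\sqrt n$ must intersect. We can go from $0$ to $t$ in at most $2t(n\mathcal I)^{1/2}+1$ such steps. Letting $n\to\infty$ proves \eqref{eq:lip}.

\medskip\noindent
\textit{The size of $J$.} Let $\phi$ be bounded and $b=(\phi\tilde c)^\circ$. Then $q_t=p_t$ and $\int Jb=\int J\phi\tilde c$. By Jensen's inequality, the margins of $\phi\tilde c$ have squared $L^2$-norm at most $\int\phi^2\tilde c$. Together with the lower bounds on $c$, this gives $\mathcal I\le K\int\phi^2\tilde c$. Thus $|\int J\phi\tilde c|\le KM(\int\phi^2\tilde c)^{1/2}$. Taking $\phi=J\ind(|J|\le k)$ and letting $k\to\infty$, we get $\int J^2\tilde c\le(KM)^2$. Each element of $\Sc$ lies below a bounded copula density (see the proof of Lemma~\ref{lem:dual}), so
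\begin{equation}\label{eq:size}
\|J\|_2\le\kn{J^2}^{1/2}\le KM .
\end{equation}

\noindent
\textit{The derivatives of $J$.} We treat $j=1$. Let $h\in C_c^\infty(0,1)$ and $b(\bm u)=h'(u_1)$. The first margin of $p_t$ has distribution function $u+th(u)$, and the others are uniform. Hence $q_t$ is the density of the image of $p_t$ under $\Phi_t(\bm u)=\bm u+th(u_1)\bm e_1$. It is bounded and tends to $c$ in $L^1$. Since $J_{[1]}=0$,
\[
\int Jq_t=\int(J\circ\Phi_t)\,p_t=\int(J\circ\Phi_t)\,c .
\]
Put $D_t=(J\circ\Phi_t-J)/t$. We have $\mathcal I\le\|h'\|_2^2/\eta$. Applying \eqref{eq:lip} with $\tilde c$ and with $1$ in place of $\tilde c$, and subtracting, we obtain
\[
\limsup_{t\downarrow0}\Big|\int D_t\,(\tilde c-1)\Big|\le KM\|h'\|_2 .
\]

Let $f$ be smooth with $|f|\in\Sc$. Then $1+(f_+)^\circ/d$ and $1+(f_-)^\circ/d$ are bounded copula densities, so the last bound also holds with $f^\circ$ in place of $\tilde c-1$. As $f^\circ$ is smooth, a change of variables shows that $\int D_tf^\circ\to-\int J\,\partial_1(hf^\circ)$, where $h$ stands for $h(u_1)$.

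Now $\partial_1\{h(f-f^\circ)\}$ is the sum of $\sum_{l\ge2}h'(u_1)f_{[l]}(u_l)$ and a function of $u_1$ alone. The latter is orthogonal to $J$, and $|f_{[l]}|\le1$. Using \eqref{eq:size}, we conclude that
\[
\Big|\int J\,\partial_1(hf)\Big|\le KM\|h'\|_2 .
\]
Taking $h=1$ on a large compact interval shows that $\partial_1J$ is a Radon measure. Taking the supremum over smooth $f$ with $|f|$ below a given element of $\Sc$ then gives $\kn{h(u_1)\partial_1J}\le KM\|h'\|_2$. This extends to $h\in\Hc$ by approximation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The remaining task is to exclude singular derivatives. For this we need the limit law for such scores under smooth copula densities. If $N(J)<\infty$ and $c$ is a bounded Borel function, define
\[
\Psi_{J,c}(\bm x)=J(\bm x)+\sum_{j=1}^dW_{j,c}(x_j),\qquad W_{j,c}(x)=\int\{\ind(x\le u_j)-u_j\}\,c(\bm u)\dd\partial_jJ(\bm u).
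\]
By \eqref{eq:Hb}, $|W_{j,c}|$ is bounded by $\sup|c|$ times a square integrable function which does not depend on $c$.

\begin{lemma}\label{lem:smooth}
Let $J$ be continuous with $N(J)<\infty$, and let the copula have a density $c$ which is smooth on $[0,1]^d$. Then $\sqrt n\{T_n(J)-\int Jc\}\weak\mathcal N(0,\Var_c\Psi_{J,c})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lin}, applied to $J^\circ$, shows that (c) implies (b), and (b) implies (a).

Suppose that (c) holds and that $J$ is differentiable everywhere. As $J^\circ$ is differentiable almost everywhere, so is each margin of $J$. Hence $J^\circ$ is differentiable $C$-almost everywhere for every copula $C$, and Theorem~\ref{thm:lin} gives (b) for all copulas.

It remains to show that (a) implies (c). Assume $J=J^\circ$. By Theorem~\ref{thm:var}(iii), $N(J)<\infty$, so we must prove that $\partial_1J$, say, is absolutely continuous. The argument is modeled on the category proof of the Vitali--Hahn--Saks theorem.

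Let $\mathcal B$ be the set of measurable functions with $|f|\le1/(4d)$, which is complete in the $L^1$-metric. For $f\in\mathcal B$, the function $1+f^\circ$ is a copula density with values in $[1/2,3/2]$. The maps
\[
f\mapsto\big|\Exp_{1+f^\circ}\exp\{\mathrm i\sqrt n\,T_n(J)\}\big|
\]
are continuous on $\mathcal B$, and they converge pointwise by (a). By Baire's theorem, the limit has a point of continuity $f_*$. For smooth $f$, Lemma~\ref{lem:smooth} identifies the limit as $\exp\{-\sigma^2(f)/2\}$, where $\sigma^2(f)=\Var_c\Psi_{J,c}$ with $c=1+f^\circ$. These variances are bounded. Hence $\sigma^2(f)$ has a finite limit $\sigma_*^2$ as $f\to f_*$ through smooth elements of $\mathcal B$.

Let $Z\subset(0,1)^d$ be a compact null set. It suffices to show that $\partial_1J(Z)=0$. Choose smooth, compactly supported functions $0\le\zeta_k\le1$ converging pointwise to $\ind_Z$, and smooth $f_k\in\mathcal B$ converging to $f_*$. For $s\in\{-1,0,1\}$, the functions
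\[
f_{k,s}=(1-\zeta_k)f_k+s\,\zeta_k/(4d)
\]
belong to $\mathcal B$ and converge to $f_*$. The corresponding functions $\Psi$ have the form
\[
\Psi_k+\frac s{4d}A_k,\qquad A_k(\bm x)=\sum_{j=1}^dW_{j,\zeta_k^\circ}(x_j).
\]
They have a common square integrable majorant, and the densities $1+f_{k,s}^\circ$ converge boundedly in measure to $c_*=1+f_*^\circ$. Therefore $\Var_{c_*}\{\Psi_k+sA_k/(4d)\}\to\sigma_*^2$ for all three values of $s$. The parallelogram identity gives $\Var_{c_*}A_k\to0$. Since $c_*\ge1/2$, the variance of $A_k$ under Lebesgue measure tends to zero, and hence so does that of $W_{1,\zeta_k^\circ}$.

Choose $h\in C_c^\infty(0,1)$ with $h(u_1)=1$ on $Z$. The measure $\nu=h(u_1)\partial_1J$ is finite, and
\[
\int\zeta_k^\circ\dd\nu=\int_0^1h'\,W_{1,\zeta_k^\circ}\to0 .
\]
On the other hand, Lemma~\ref{lem:parts} and $J_{[1]}=0$ give
\[
\int(\zeta_k-\zeta_k^\circ)\dd\nu=-\sum_{l\ge2}\int J(\bm u)\,h'(u_1)\,(\zeta_k)_{[l]}(u_l)\dd\bm u\to0 ,
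\]
because $\|\zeta_k\|_2\to0$. Thus $\partial_1J(Z)=\nu(Z)=\lim_k\int\zeta_k\dd\nu=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Here $K$ may depend on $c$. By Lemma~\ref{lem:scores}, we may replace $T_n$ by $\bar T_n$. For smooth, compactly supported scores, the assertion follows from Theorem~\ref{thm:ts}. These are dense in $L^2$. It is therefore enough to prove that, whenever $N(F)<\infty$,
\begin{equation}\label{eq:L2cont}
\|\Psi_{F,c}\|_2\le K\|F\|_2,\qquad\limsup_{n\to\infty}\sqrt n\,\Exp\Big|\bar T_n(F)-\int Fc\Big|\le K\|F\|_2 .
\end{equation}
For $b\in L^2(0,1)$, put $h(u)=\int_0^ub-u\int_0^1b$. With $W_{j,c}$ formed from $F$, Lemma~\ref{lem:parts} gives $\int bW_{j,c}=-\int F\,\partial_j\{h(u_j)c\}$. This is at most $K\|F\|_2\|b\|_2$, which proves the first bound.

For the second, let $M_i=\Exp\{\bar F(\bm R_i)\mid\bm U_k,\,k\ne i\}$ and $\xi_i=\bar F(\bm R_i)-M_i$. We treat the two parts separately.

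\medskip\noindent
\textit{Treatment of $M_i$.} We use the notation introduced before \eqref{eq:rankprob}. We have $M_1=\sum_{\bm r}\bar F(\bm r)\int_{A_{\bm r}}c$. On $A_{\bm r}$, the density differs from $c(\bm r/n)$ by at most $K(n^{-1}+\max_{j,q}|V_{jq}-q/n|)$, which has second moment $O(1/n)$. With $G(\bm r)=\bar F(\bm r)c(\bm r/n)$, it follows that
\[
\Exp\Big|M_1-\int Fc\Big|\le\Exp\Big|n^{-d}\sum_{\bm r}G(\bm r)\Big(\prod_js_{jr_j}-1\Big)\Big|+\frac{K\|F\|_1}{\sqrt n}.
\]
Write $\prod_js_{jr_j}-1=\sum_j(s_{jr_j}-1)\prod_{l>j}s_{lr_l}$. The vector $(s_{j1},\dots,s_{jn})$ has means $1$, variances $(n-1)/(n+1)$ and covariances $-1/(n+1)$, so its covariance matrix has norm at most $1$. For fixed $(r_l)_{l\ne j}$, the Cauchy--Schwarz inequality thus gives
\[
\Exp\Big|\prod_{l>j}s_{lr_l}\sum_{r_j}G(\bm r)(s_{jr_j}-1)\Big|\le K\Big\{\sum_{r_j}G(\bm r)^2\Big\}^{1/2}.
\]
Summing over the other indices, we obtain $\Exp|M_1-\int Fc|\le K\|F\|_2/\sqrt n$.

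\medskip\noindent
\textit{Treatment of $\xi_i$.} By \eqref{eq:rankprob}, $\Exp\xi_1^2\le K\|F\|_2^2$. We bound $\Exp\xi_1\xi_2$ by leaving out two observations, a device familiar from the analysis of deleted estimates \citep{RW78}. Let $\bm r(\bm u)\in\{1,\dots,n-1\}^d$ be the rank vector of $\bm u$ among $\bm u,\bm U_3,\dots,\bm U_n$, and put
\[
\xi_i'=\bar F\{\bm r(\bm U_i)\}-\int\bar F\{\bm r(\bm u)\}c(\bm u)\dd\bm u,\qquad i=1,2 .
\]
Both $\xi_2$ and $\xi_2'$ have mean zero given all observations but the second, and $\xi_1'$ does not depend on the second. The same holds with the indices exchanged. Hence $\Exp\xi_1\xi_2=\Exp(\xi_1-\xi_1')(\xi_2-\xi_2')$.

Let $D(\bm r)=\max_{\bm e\in\{0,1\}^d}|\bar F(\bm r+\bm e)-\bar F(\bm r)|$ and $\bar D=\int D\{\bm r(\bm u)\}c(\bm u)\dd\bm u$. Then $|\xi_i-\xi_i'|\le D\{\bm r(\bm U_i)\}+\bar D$, and conditioning on $\bm U_3,\dots,\bm U_n$ gives $|\Exp\xi_1\xi_2|\le4\Exp\bar D^2$. By Minkowski's inequality, the moment bounds for spacings and \eqref{eq:step},
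\[
(\Exp\bar D^2)^{1/2}\le Kn^{-d}\sum_{\bm r}D(\bm r)\le\frac Kn\sum_{j=1}^d\int\min\{ng(u_j),1\}\dd|\partial_jF| .
\]
The integrand equals $\sqrt{2n}\,h_{1/n}(u_j)$ in the notation of Section~\ref{sec:aux}, so the right-hand side is $o(n^{-1/2})$ by Lemma~\ref{lem:bdry}(i). Therefore $n^{-1}\Exp(\sum_i\xi_i)^2\le K\|F\|_2^2+o(1)$, and \eqref{eq:L2cont} follows.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

In this section $K$ depends only on $d$. Mollifiers $\phi_\eps$ are products of smooth symmetric densities supported in $[-\eps,\eps]$. For $0<\delta\le1/2$, put
\[
E_\delta=\{\bm u:g_*(\bm u)<\delta\},\qquad h_\delta=\min(g,\delta)/\sqrt{2\delta}\in\Hc .
\]
Every copula gives $E_\delta$ mass at most $2d\delta$. The first lemma is an almost-everywhere form of Kantorovich duality; compare \citet{Kel84} and \citet{VZP14}.

\begin{lemma}\label{lem:dual}
For a locally integrable function $f$,
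\[
\kn f=\sup_C\int|f|\dd C=\inf\Big\{\sum_{l=1}^d\int_0^1a_l:\ a_l\ge0,\ |f(\bm u)|\le\sum_{l=1}^da_l(u_l)\text{ a.e.}\Big\},
\]
where $C$ ranges over the absolutely continuous copulas. The common value is finite if each of the integrals $\int|f|\dd C$ is finite. In that case the infimum is attained, and $\kn{f\ind_{E_\delta}}\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Each $c\in\Sc$ lies below the bounded copula density $c+\prod_l(1-c_{[l]})/(1-\int c)^{d-1}$. So the first quantity is at most the second, which is at most the third.

Suppose that $\kn f<\infty$. By restriction to compact sets and mollification, $\int|f|c\le\kn f$ for all bounded $c\ge0$ with margins at most $1$. In particular, $f$ is integrable. Let $f_m$ be obtained by averaging $|f|$ over the dyadic cubes of side $2^{-m}$. Linear programming duality gives step functions $a_{lm}\ge0$ with $f_m(\bm u)\le\sum_la_{lm}(u_l)$ and $\sum_l\int a_{lm}\le\kn f$. By the theorem of \citet{Kom67}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere. Apply it to $(a_{1m},\dots,a_{dm})$, viewed as a function on $d$ copies of $(0,1)$, and call the limit $(a_1,\dots,a_d)$. Since $f_m\to|f|$ almost everywhere, $\sum_la_l(u_l)$ majorizes $|f|$. Fatou's lemma gives $\sum_l\int a_l\le\kn f$.

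If $\int|f|\dd C_k\ge4^k$ for all $k\ge1$, then $f$ is not integrable with respect to $\sum_k2^{-k}C_k$. Finally, $\kn{f\ind_{E_\delta}}\le2d^2M\delta+\sum_l\int(a_l-M)_+$ for every $M>0$.
\end{proof}

\begin{lemma}\label{lem:parts}
Suppose that $N(J)<\infty$. Let $h$ be absolutely continuous with $h(0)=h(1)=0$ and $h'\in L^2$, let $k$ be smooth on $[0,1]^d$, and let $\zeta$ be a bounded Borel function which does not depend on $u_j$. Then
\[
\int h(u_j)\,k\,\zeta\dd\partial_jJ=-\int J\,\zeta\,\partial_j\{h(u_j)k\}.
\]
In particular, $|\partial_jJ|$ vanishes on $\{\bm u:u_l\in Z\}$ if $l\ne j$ and $Z$ is a Borel null set.
\end{lemma}

\begin{proof}
For smooth, compactly supported $h$ and $\zeta$, this is the definition of $\partial_jJ$. We have $J\in L^2$ and $\int|h(u_j)|\dd|\partial_jJ|\le\|h'\|_2N(J)$. So both sides are integrals of $\zeta$ with respect to finite signed measures, and both are continuous in $h$ for the norm $\|h'\|_2$. The formula follows. For the last assertion, take $\zeta=\ind(u_l\in Z)$ and vary $h$ and $k$.
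\end{proof}

\begin{lemma}\label{lem:osc}
Let $J$ be continuous, and let its derivatives be Radon measures.
\begin{enumerate}
\item[(i)] Let $Q_1,\dots,Q_m$ be open, axis-parallel cubes with closures in $(0,1)^d$, whose projections on each axis are pairwise disjoint. Then
\[
\sum_{i=1}^m\osc_{Q_i}J\le10\sum_{j=1}^d\kn{\ind_{Q_1\cup\dots\cup Q_m}\partial_jJ}.
\]
\item[(ii)] Suppose that the $\partial_jJ$ are functions with $g(u_j)^\omega|\partial_jJ|\le\sum_la(u_l)$ almost everywhere, where $0<\omega\le1/2$ and $a\ge0$ is integrable. Then
\[
|J(\bm u)-J(\tfrac12,\dots,\tfrac12)|\le K\|a\|_1\,g_*(\bm u)^{-\omega}.
\]
Moreover, there are uniformly integrable functions $a_\eps\ge0$, $\eps>0$, with $\|a_\eps\|_1\le3\|a\|_1$, such that
\[
|J(\bm v)-J(\bm u)|\le K\eps\sum_{l=1}^da_\eps(u_l)
\]
whenever $|v_j-u_j|\le\eps g(u_j)^\omega\le g(u_j)/2$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
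Let $Q=\prod_lL_l$ be an open box with closure in $(0,1)^d$. We first show that
\begin{equation}\label{eq:osc}
\osc_QJ\le10\sup_c\sum_{j=1}^d|L_j|\int c\dd|\partial_jJ|,
\end{equation}
where $c\ge0$ ranges over the continuous functions with compact support in $Q$ and $c_{[l]}\le1/|L_l|$ for all $l$.

Given $\bm x,\bm y\in Q$, choose $\bm z\in Q$ such that each $z_l$ is at distance at least $|L_l|/5$ from both $x_l$ and $y_l$. Let $\mu$ be the sum of the uniform distributions on the segments $[\bm x,\bm z]$ and $[\bm z,\bm y]$. Its $l$th margin has density at most $10/|L_l|$. With $J_\eps=J*\phi_\eps$,
\[
|J_\eps(\bm x)-J_\eps(\bm y)|\le\sum_j|L_j|\int|\partial_jJ_\eps|\dd\mu\le\sum_j|L_j|\int(\mu*\phi_\eps)\dd|\partial_jJ| .
\]
For small $\eps$, the function $c=\mu*\phi_\eps/10$ is admissible, and \eqref{eq:osc} follows.

For (i), let $c_i$ be admissible for $Q_i$ and let $\ell_i$ be the side length of $Q_i$. Then $\sum_i\ell_ic_i\in\Sc$, which gives the bound.

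In the situation of (ii), \eqref{eq:osc} yields
\begin{equation}\label{eq:osc2}
\osc_QJ\le10\sum_{j=1}^d\frac{|L_j|}{\inf_{L_j}g^\omega}\sum_{l=1}^d\frac1{|L_l|}\int_{L_l}a .
\end{equation}
The choice $Q=(\delta,1-\delta)^d$ with $\delta=g_*(\bm u)/2$ gives the first assertion. For the second, put $r(u)=\eps g(u)^\omega$. Let $a_\eps(u)$ be the average of $a$ over $(u-r(u),u+r(u))$ if $r(u)\le g(u)/2$, and zero otherwise. For $v$ in this interval, $g(v)/g(u)$ and $r(v)/r(u)$ lie in $[1/2,3/2]$. The bound on $|J(\bm v)-J(\bm u)|$ now follows from \eqref{eq:osc2}, and $\|a_\eps\|_1\le3\|a\|_1$ follows from Fubini's theorem. The linear maps $a\mapsto a_\eps$ are also contractions of $L^\infty$, which implies uniform integrability.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $J$ be continuous and weakly differentiable, and suppose that each $g(u_j)\partial_jJ$ has an additive majorant. Then $J$ is differentiable almost everywhere. If $C$ is a copula such that $J$ is differentiable $C$-almost everywhere, then
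\[
\int J^2\dd C\le\kn{J^2},\qquad\int w(u_j)|\dot J_j|\dd C\le\kn{w(u_j)\partial_jJ}
\]
for every continuous function $w\ge0$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:osc2} also holds with $\omega=1$. Applied to small cubes centered at $\bm u$, it shows that $\limsup_{\bm v\to\bm u}|J(\bm v)-J(\bm u)|/\|\bm v-\bm u\|<\infty$ whenever all $u_l$ are Lebesgue points of $a$. By Stepanov's theorem \citep[3.1.9]{Fed69}, a function is differentiable at almost every point where this upper limit is finite.

Suppose that $w(u_j)|\partial_jJ|\le\sum_la_l(u_l)$ almost everywhere. At a point of differentiability, $(\partial_jJ*\phi_\eps)(\bm u)=(J*\partial_j\phi_\eps)(\bm u)\to\dot J_j(\bm u)$. If in addition each $u_l$ is a Lebesgue point of $a_l$, mollifying the inequality gives $w(u_j)|\dot J_j(\bm u)|\le\sum_la_l(u_l)$. This holds $C$-almost everywhere, because $C$ has uniform margins. Integrate and use Lemma~\ref{lem:dual}. The same argument applies to the continuous function $J^2$.
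\end{proof}

The next lemma shows that finiteness of $N(J)$ already makes the contribution of the boundary uniformly small. Fix a smooth function $\chi$ with values in $[0,1]$ which equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $\delta<1/2$, put $\chi_\delta(\bm u)=\prod_l\chi\{g(u_l)/\delta\}$.

\begin{lemma}\label{lem:bdry}
Suppose that $N(J)<\infty$, and let $\delta\to0$.
\begin{enumerate}
\item[(i)] We have $\tau_j(\delta):=\sup_{h\in\Hc}\kn{h(u_j)\ind\{g(u_j)<\delta\}\partial_jJ}\to0$ and $\kn{h_\delta(u_j)\partial_jJ}\to0$.
\item[(ii)] Under Condition~\ref{cond:main}, $N(J-J\chi_\delta)\to0$. If in addition $g(u_j)^{1/2}\partial_jJ$ has an additive majorant, then $\kn{g(u_j)^{1/2}\partial_j(J-J\chi_\delta)}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j=1$ and suppose that $\tau_1(\delta)>\eps>0$ for all $\delta$. We choose successively $\delta_k>0$, $h^{(k)}\in\Hc$ and $c_k\in\Sc$ such that $c_k$ is supported in $\{g(u_1)<\delta_k\}$ and the finite measure $\nu_k=h^{(k)}(u_1)c_k|\partial_1J|$ has mass at least $\eps$. Let $m_{kl}$ be the $l$th margin of $c_k$, so that $0\le m_{kl}\le1$ and $\int m_{kl}\le2\delta_k$.

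By Lemma~\ref{lem:parts}, the $l$th margin of each $\nu_i$ is absolutely continuous for $l\ge2$. We can therefore take $\delta_k$ so small that, for all $i<k$, the margins $m_{i1}$ and $m_{k1}$ have disjoint supports and
\[
\sum_{l\ge2}\int m_{kl}(u_l)\dd\nu_i\le2^{-k}\eps .
\]
For $p\in\mathbb N$, define
\[
c=\sum_{i=1}^pc_i\prod_{k=i+1}^p\prod_{l\ge2}\{1-m_{kl}(u_l)\},\qquad h=p^{-1/2}\max_{i\le p}h^{(i)} .
\]
The first margin of $c$ is at most $1$ by disjointness. For $l\ge2$, the $l$th margin is at most $\sum_im_{il}\prod_{k>i}(1-m_{kl})\le1$. Thus $c\in\Sc$. Also $h\in\Hc$, since $p(h')^2\le\sum_i(h^{(i)\prime})^2$ almost everywhere. But then
\[
N(J)\ge\int h(u_1)\,c\dd|\partial_1J|\ge p^{-1/2}\sum_{i=1}^p\Big(\eps-\sum_{k>i}2^{-k}\eps\Big)\ge\sqrt p\,\eps/2
\]
for every $p$, a contradiction.

For the second assertion, fix $\delta_0$. Since $g\in\Hc$, the measure $\nu=\ind\{g(u_j)\ge\delta_0\}\partial_jJ$ satisfies $\kn\nu\le N(J)/\delta_0$. Now $\kn{h_\delta(u_j)\partial_jJ}\le\tau_j(\delta_0)+\sqrt\delta\,\kn\nu$. Let $\delta\to0$ and then $\delta_0\to0$.

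\smallskip\noindent
(ii) The function $1-\chi_\delta$ vanishes outside $E_\delta$, and $\kn{J^2\ind_{E_\delta}}\to0$ by Lemma~\ref{lem:dual}. We have $\partial_j(J-J\chi_\delta)=(1-\chi_\delta)\partial_jJ-J\partial_j\chi_\delta$. With $\nu$ as above, which is now a function,
\[
\sup_{h\in\Hc}\kn{h(u_j)(1-\chi_\delta)\partial_jJ}\le\tau_j(\delta_0)+\kn{\nu\ind_{E_\delta}}.
\]
So the left-hand side tends to zero by (i) and Lemma~\ref{lem:dual}. With $g^{1/2}$ in place of $h$, Lemma~\ref{lem:dual} applies directly under the additional assumption. For the other term, use $h\le g^{1/2}$ and the Cauchy--Schwarz inequality:
\[
\kn{g(u_j)^{1/2}J\,\partial_j\chi_\delta}\le K\delta^{-1/2}\kn{J\ind_{E_\delta}}\le K\kn{J^2\ind_{E_\delta}}^{1/2}\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scores}
Let $J$ be continuous with $N(J)<\infty$, and let $n\ge2$. The maximum of $\sqrt n\,|T_n(J)-\bar T_n(J)|$ over all rank configurations without ties is at most $KN(J)$, and it tends to zero as $n\to\infty$.
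\end{lemma}

\begin{proof}
Note that $\hat{\bm U}_i\in B_{\bm R_i}$. If this cube does not touch the boundary of $(0,1)^d$, put $Q_i=B_{\bm R_i}$, so that $|J(\hat{\bm U}_i)-\bar J(\bm R_i)|\le\osc_{Q_i}J$.

At most $2d$ of the cubes touch the boundary. For these, let $Q_i\subset B_{\bm R_i}$ be a cube of side $1/(2n)$ which contains $\hat{\bm U}_i$ and on which $g_*\ge1/(2n)$. Comparing $J(\hat{\bm U}_i)$ with the average of $J$ over $Q_i$, we find
\[
|J(\hat{\bm U}_i)-\bar J(\bm R_i)|\le\osc_{Q_i}J+(2^d+1)\,n^d\int_{B_{\bm R_i}}|J|\le\osc_{Q_i}J+K\big(n\kn{J^2\ind_{E_{1/n}}}\big)^{1/2}.
\]
The last step uses Jensen's inequality and the fact that $n^{d-1}\ind_{B_{\bm R_i}}$ has margins at most $1$.

On each $Q_i$ we have $h_{1/(2n)}(u_j)=1/(2\sqrt n)$. Lemma~\ref{lem:osc}(i) therefore gives
\[
\sqrt n\,|T_n(J)-\bar T_n(J)|\le20\sum_{j=1}^d\kn{h_{1/(2n)}(u_j)\partial_jJ}+K\kn{J^2\ind_{E_{1/n}}}^{1/2}.
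\]
This is at most $KN(J)$, and it tends to zero by Lemmas~\ref{lem:dual} and~\ref{lem:bdry}(i).
\end{proof}

\end{document}
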